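# Belief Propagation Solves Every Linear Program after a Local Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-sum belief propagation (BP) solves min-cost network flow and some related linear programs when the optimum is unique, and it fails on other linear programs. We show that the failures can always be removed by rewriting the problem, with no change to the update rule. We attach a fixed gadget of constant size to each variable and each constraint. The gadgets have no parameters, put quadratic costs on auxiliary variables only, and preserve the optimal solutions. For every linear program that has an optimal solution, the estimates of synchronous BP on the new program, started from the messages $z^2/2$, converge to the optimal set.

For variables in $[0,1]$ we give a second reformulation, which perturbs the costs slightly, is itself a linear program, and works from zero initial messages. For integer data, its size and the number of iterations needed for accuracy $\epsilon$ are polynomial in the dimensions, the largest cost, the largest subdeterminant and $1/\epsilon$. A unique optimum that is a 0/1 vector is found exactly. We deduce a deterministic scheme with small additive error in the cost and the constraints. We also obtain an exact polynomial-time algorithm for rational linear programs that alternates BP with decimation and Gaussian elimination.

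## 1 Introduction

Belief propagation is a distributed heuristic that applies to any optimization problem written as a sum of local terms. It is exact on trees. A basic question about BP is which problems it solves on graphs with cycles.

Many of the positive answers concern linear programming (LP). Bayati, Shah and Sharma [2] treated bipartite matching. Gamarnik, Shah and Wei [6] treated min-cost network flow, where the variables are continuous and the messages are convex functions. They proved convergence to a unique optimum in pseudo-polynomial time. They then obtained a randomized approximation scheme by perturbing the costs and fixing variables one at a time, a procedure known as decimation. They stated their perturbation lemma for an arbitrary LP, with a view to using BP more widely.

The obstacle to wider use is convergence. In a flow problem each variable occurs in two constraints, so an error in the computation tree travels along a path. With three occurrences errors branch, and the boundary of the tree can outweigh its interior. BP can then fail even when the LP optimum is unique and integral [5, 19].

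We show that this obstacle depends on how the LP is written. It disappears once suitable short cycles and convex terms are added.

### 1.1 Contributions

The main device is a pair of tautologies. To a variable $x$ we add copies $x',x''$ and the equations $x=x'$, $x'=x''$, $x''=x$. To a constraint we add a term $s-s'$ and the equation $s=s'$. A message that enters either cycle circulates forever, so each variable and each constraint accumulates what it has received. BP then behaves like a primal-dual method whose state consists of functions. Because the two cycles have coprime lengths, the primal and dual terms of a potential function cancel, up to small errors, every six iterations.

We prove the following.

1. **Convergence for every LP** (Theorem 4.1). An exact reformulation of linear size, with quadratic auxiliary costs and quadratic initial messages, makes the BP estimates converge to the optimal set. The only assumption is that an optimal solution exists.
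2. **A linear formulation with a rate** (Theorem 5.1, Corollary 5.1). For variables in $[0,1]$, a piecewise linear perturbation of the costs gives an LP of pseudo-polynomial size on which BP, from zero messages, reaches a prescribed accuracy at an explicit rate. In particular, whenever the LP relaxation of a 0/1 problem has a unique optimum and it is integral, BP on this formulation finds it exactly.
3. **Polynomial-time algorithms** (Theorems 7.1 and 7.2). If the matrix and cost entries lie in $[-1,1]$, one run of BP gives additive error $\epsilon$ in the cost and the constraints, in time polynomial in the input length and $1/\epsilon$. With decimation and Gaussian elimination between runs, every rational LP is solved exactly in polynomial time.

### 1.2 Prior Work

Unmodified min-sum has been proved correct, under uniqueness or tightness assumptions, for $b$-matchings [1], for packing and covering problems with two nonzero entries per column [5], and for a class of generalized flows [16]. The general criterion of Park and Shin [13] also requires each variable to lie in at most two factors. For unconstrained convex problems, Moallemi and Van Roy [11] assume scaled diagonal dominance. We impose no structure on the matrix.

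Another line of work changes the algorithm. Examples are tree reweighting [21], dual coordinate ascent [8], proximal outer loops [15], annealing [7] and reinforcement [3]. Closest in spirit are Ruozzi and Tatikonda [18], who derive reweighted update rules by splitting the nodes of a factor graph. A relation between approximate message passing and primal-dual methods appears in [14].

We borrow several ideas from convex optimization. The potential is of the kind used for dual averaging [12] and for following the leader [9]. The quadratic terms of Section 4 come from the proximal method of multipliers [17], in the form that You and Mallada [22] use for saddle flows. That a small quadratic perturbation selects the LP optimum of least norm is due to Mangasarian and Meyer [10]. The outer loop of Section 7.2 is a version of Chubanov's rescaling method [4]. Our contribution is to show that the exact min-sum recursion on a local reformulation can be controlled by these tools.

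### 1.3 Organization

Section 2 defines BP and Section 3 analyzes the added cycles. Section 4 proves convergence. Section 5 gives the linear formulation and Section 6 its running time. Section 7 contains the polynomial-time algorithms.

## 2 Belief Propagation for Linear Programs

Let $A\in\mathbb R^{m\times n}$ and $u_i\in(0,\infty]$. We consider

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u. \tag{$\mathcal{LP}$}$$

Rows are indexed by $a$ and columns by $i$.

A *program* consists of real variables $v$, each with a convex cost $\phi_v:\mathbb R\to\mathbb R\cup\{\infty\}$, and of linear equations $j$. Bounds are part of the costs. A *free* variable is one with $\phi_v\equiv0$. The factor graph joins $v$ to $j$ when $v$ has a nonzero coefficient in $j$. All sums below run over neighbors in this graph.

**Algorithm 1** Min-sum BP

1. Choose initial messages $m^0_{j\to v}$.
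2. For $t=1,2,\dots$, set
$$m^t_{v\to j}=\phi_v+\sum_{j'\ne j}m^{t-1}_{j'\to v},$$
$$m^t_{j\to v}(z)=\inf\Big\{\sum_{v'\ne v}m^t_{v'\to j}(z_{v'}):\ \text{equation } j\text{ holds with } z_v=z\Big\}.$$
3. The *belief* of $v$ at time $t$ is $\phi_v+\sum_j m^t_{j\to v}$. The *estimate* of $v$ is any minimizer of its belief.

We write $\hat x^t$ for the vector of estimates of $x_1,\dots,x_n$.

## 3 Adding Loops

### 3.1 The Two Loops

To *loop a variable* $v$, add free variables $v',v''$ and the equations $v=v'$, $v'=v''$, $v''=v$. To *loop an equation* $\sum_v\alpha_vz_v=b_j$, add free variables $s,s'$ and replace the equation by

$$\sum_v\alpha_vz_v+s-s'=b_j,\qquad s-s'=0.$$

The first of these keeps the name $j$. Neither operation changes the problem in the old variables.

A looped variable or equation is a *hub*. Its *neighbors* are those it had before looping. Each hub $p$ has a period $\pi_p$, an own term $g_p$, an *input* $E^t_{p'\to p}$ from each neighbor $p'$, and a *store* $S^t_p$.

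- For a variable $v$, let $\pi_v=3$, $g_v=\phi_v$ and $E^t_{j\to v}=m^t_{j\to v}$. The store $S_v^t$ is the sum of the two messages that $v$ receives from its loop at time $t$.
- For an equation $j$, let $\pi_j=2$, $g_j(y)=b_jy$ and
$$E^t_{v\to j}(y)=\sup_z\{-\alpha_vyz-m^t_{v\to j}(z)\}.$$
The store is $S^t_j=E^t_{s\to j}+E^t_{s'\to j}$, defined by the same formula with $\alpha_s=1$ and $\alpha_{s'}=-1$.

In both cases put

$$T^t_p=g_p+\sum_{p'}E^t_{p'\to p},\qquad C^t_{p\to p'}=S^t_p+g_p+\sum_{p''\neq p'}E^t_{p''\to p}.$$

**Lemma 3.1.** *For a looped variable $v$ and $t\ge0$, the belief is $S_v^t+T_v^t$, and*
$$m^{t+1}_{v\to j}=C^t_{v\to j},\qquad S^{t+3}_v=S^t_v+2T^t_v.$$

*Proof.* The first two claims restate Algorithm 1. A message that arrives from one side of the loop at time $t$ leaves on the other side with $T^t_v$ added. It passes unchanged through three equations and returns at time $t+3$. This happens in both directions. ∎

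**Lemma 3.2.** *Let $j$ be a looped equation and $t\geq1$. Suppose that the messages into $j$ at time $t$ are proper, convex and bounded below, and that those from $s,s'$ are finite everywhere. Then*
$$m^t_{j\to v}(z)=\sup_y\{\alpha_vyz-C^t_{j\to v}(y)\},\qquad S^{t+2}_j=S^t_j+2T^t_j.$$

*Proof.* Every message out of $j$ is an infimal convolution that involves $s$ or $s'$. It is therefore convex and finite, so it equals its biconjugate. Conjugation turns infimal convolutions into sums, which gives the first formula.

In the same way,
$$m^t_{j\to s'}(z)=\sup_y\{-yz-T^t_j(y)-E^t_{s\to j}(y)\}.$$
This function returns as $m^{t+2}_{s\to j}$. Conjugating again gives $E^{t+2}_{s\to j}=E^t_{s\to j}+T^t_j$. The other direction is symmetric. ∎

### 3.2 A Potential Function

Both of our programs contain looped variables $x_i$ with costs $f_i$. They also contain looped equations $a$, with right-hand side $b_a$, in which $x_i$ has coefficient $A_{ai}$. We write $i$ for the hub $x_i$, and $f(x)=\sum_if_i(x_i)$. For $A_{ai}\ne0$ and $t\ge1$, the two lemmas give

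$$E^t_{a\to i}(z)=\max_y\{A_{ai}yz-C^t_{a\to i}(y)\},\qquad E^t_{i\to a}(y)=\max_z\{-A_{ai}yz-C^{t-1}_{i\to a}(z)\}. \tag{3.1}$$

We call these the *main inputs*. Any further hub will have own term zero. All extrema below are attained, by strong convexity in Section 4 and by compactness in Section 5.

Fix vectors $x^*,y^*$. Give every hub a reference value $z_p^*$ in the domain of its stores, with $z^*_i=x^*_i$ and $z^*_a=y^*_a$. Assume that

$$(y-y^*_a)(Ax^*-b)_a\le0\quad\text{for every } y \text{ in the domain of the stores of } a. \tag{3.2}$$

Let $\theta_p^t$ be a minimizer of $S^t_p$, and let $\theta^t=(\theta^t_i)_{i\le n}$. *Block* $k$ is $B_k=\{6k+1,\dots,6k+6\}$. Its first $\pi_p$ times are the *leading times* of $p$. Define

$$D^t_p=S^t_p(z^*_p)-\min S^t_p,\qquad \Phi_k=\sum_p\ \sum_{t=6k+1}^{6k+\pi_p}D^t_p,$$
$$G(x)=f(x)-f(x^*)+(y^*)^TA(x-x^*).$$

Let $\xi^t_{ai}$ attain the first maximum in (3.1) at $z=x_i^*$, and let $\chi^t_{ai}$ attain the second at $y=y^*_a$.

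For $t\in B_k$, let $t'\in B_k$ be the time with $t'\equiv t+4\pmod 6$. Then $t\mapsto t'$ permutes $B_k$, and

$$t'\equiv t\pmod 2,\qquad t'-1\equiv t\pmod 3. \tag{3.3}$$

This pairing is the reason for choosing coprime periods. Put

$$X_k=\sum_{t\in B_k}\sum_{a,i}|A_{ai}|\Big(|\theta_a^{t'+2}-y^*_a|\,|\chi^{t'}_{ai}-\theta_i^{t+3}|+|\theta_a^{t'+2}-\xi^t_{ai}|\,|\theta^{t+3}_i-x_i^*|\Big).$$

Finally, let $W_k$ be the sum of $E^t_{p'\to p}(z_p^*)-E^t_{p'\to p}(\theta_p^{t+\pi_p})$ over $t\in B_k$ and over all inputs other than the main ones.

**Lemma 3.3.** $\displaystyle \tfrac12(\Phi_{k+1}-\Phi_k)\le-\sum_{t\in B_k}G(\theta^{t+3})+X_k+W_k.$

*Proof.* Since $\min S_p^{t+\pi_p}\ge\min S^t_p+2T^t_p(\theta_p^{t+\pi_p})$, we have

$$\tfrac12\big(D_p^{t+\pi_p}-D^t_p\big)\le T^t_p(z_p^*)-T^t_p(\theta_p^{t+\pi_p}).$$

Summed over $p$ and $t\in B_k$, the left side is $\frac12(\Phi_{k+1}-\Phi_k)$. On the right, the inputs other than the main ones contribute $W_k$.

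By (3.1), for all $z$ and $y$,
$$E^t_{a\to i}(x_i^*)-E^t_{a\to i}(z)\le A_{ai}\xi^t_{ai}(x_i^*-z),\qquad E^t_{i\to a}(y_a^*)-E^t_{i\to a}(y)\le A_{ai}\chi^t_{ai}(y-y_a^*).$$

So the own terms and main inputs of the variables at time $t$ contribute at most
$$-G(\theta^{t+3})-\sum_{a,i}A_{ai}(\xi^t_{ai}-y^*_a)(\theta_i^{t+3}-x_i^*).$$
By (3.2), those of the equations at time $t'$ contribute at most
$$\sum_a(\theta_a^{t'+2}-y^*_a)\Big(\sum_iA_{ai}\chi^{t'}_{ai}-b_a\Big)\le\sum_{a,i}A_{ai}(\theta_a^{t'+2}-y^*_a)(\chi^{t'}_{ai}-x^*_i).$$
Add the two bounds and use the identity
$$(\theta_a-y^*)(\chi-x^*)-(\xi-y^*)(\theta_i-x^*)=(\theta_a-y^*)(\chi-\theta_i)+(\theta_a-\xi)(\theta_i-x^*).\qquad ∎$$

## 4 Convergence of BP for Every Linear Program

Let $f_i(z)=c_iz$ for $0\le z\le u_i$, and $f_i(z)=\infty$ otherwise. Consider

$$\begin{aligned}\min\ &\sum_if_i(x_i)+\tfrac12\sum_iw_i^2+\tfrac12\sum_ar_a^2\\ &\textstyle\sum_iA_{ai}x_i-r_a=b_a&&\text{(equation } a)\\ &r_a=0&&\text{(equation } \tilde a)\\ &x_i-\tilde x_i-w_i=0.\end{aligned}$$

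Let $\mathcal Q$ be this program after every $x_i$, $\tilde x_i$, $a$ and $\tilde a$ has been looped. The new variables and equations do not depend on $A,b,c,u$. Feasibility forces $r=0$, and optimality forces $w=0$ because $\tilde x$ is free. So the $x$-parts of the optimal solutions of $\mathcal Q$ are exactly the optimal solutions of $\mathcal{LP}$.

**Theorem 4.1.** *Suppose that $\mathcal{LP}$ has an optimal solution. Run Algorithm 1 on $\mathcal Q$ with all initial messages equal to $z^2/2$. Then the estimates $\hat x^t$ are bounded, and their distance from the optimal set of $\mathcal{LP}$ tends to zero. In particular, they converge to the optimum if it is unique.*

By induction, the hypotheses of Lemma 3.2 hold at all times. The only cost that can be unbounded below is $f_i$, and each message leaving $x_i$ contains an initial message $z^2/2$ carried by the loop. Each store starts as $z^2$.

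In this section, implied constants may depend on $\mathcal{LP}$. Take an optimal $x^*$ and a multiplier $y^*$ for which $G\ge0$. As $Ax^*=b$, condition (3.2) holds.

Call $x_i,\tilde x_i$ *twins*, and likewise $a,\tilde a$. Write $\tilde p$ for the twin of $p$, and give twins the same reference value. Twins have one common neighbor. We write $E^t_{\tilde p\to p}$ for the input that $p$ receives from that neighbor, and $C^t_{\tilde p\to p}$ for the function $C$ from $\tilde p$ toward it. For $t\ge2$, Lemmas 3.1 and 3.2 give

$$E^t_{\tilde p\to p}(z)=\min_{z'}\big\{C^{t-1}_{\tilde p\to p}(z')+\tfrac12(z-z')^2\big\}. \tag{4.1}$$

For equations, this uses the fact that the conjugate of a sum with $r^2/2$ is an infimal convolution with $y^2/2$.

The right side of (4.1) is the Moreau envelope of $C=C^{t-1}_{\tilde p\to p}$. It has the same minimum and minimizer as $C$, and its derivative is 1-Lipschitz. If $C$ is $\beta$-strongly convex, the envelope is $\beta/(1+\beta)$-strongly convex.

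**Lemma 4.1.** *The store $S^t_p$ is strongly convex, with a modulus that is $\Omega(t)$ and at least $2t/\pi_p-O(\log t)$. Every input has an $O(1)$-Lipschitz derivative.*

*Proof.* Every store has modulus at least 2, so every twin input has modulus at least $1/2$. Hence the stores have modulus $\Omega(t)$. It follows that the twin inputs have modulus $1-O(1/t)$, and summing these gives the second bound. The main inputs are rescaled conjugates of 2-strongly convex functions, so their derivatives are $O(1)$-Lipschitz. ∎

Let $Z_t=1+\max\{|\theta^\tau_p|:\ p\text{ a hub},\ \tau\le t\}$.

**Lemma 4.2.** *For $t\ge3$, the following points lie within $O(Z_t/t)$ of $\theta^t_p$:*

- *the point $\theta_p^{t+\pi_p}$;*
- *the minimizer of $S^t_p+T^t_p$;*
- *the minimizer of any $C^t_{p\to p'}$ plus a linear function of slope $O(Z_t)$.*

*Proof.* Suppose $S$ is $\beta$-strongly convex with minimizer $\theta$, and $E$ is convex and differentiable. Then the minimizer of $S+E$ is within $|E'(\theta)|/\beta$ of $\theta$. For $t\ge3$ the store of $x_i$ already enforces its bounds, so we may treat $g_i$ as linear.

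Let $\sigma_t$ be the largest value of $|E'(0)|$ over all inputs $E$ at time $t$. By Lemma 4.1, each distance in the statement is $O((Z_t+\sigma_t)/t)$. It remains to show that $\sigma_t=O(Z_t)$.

By (3.1) and (4.1), $|E'(0)|$ is at most a constant times the absolute value of the minimizer of the function $C$ that defines $E$. For twin inputs and inputs into equations, $C$ belongs to time $t-1$. So for these inputs $|E'(0)|=O(Z_t+\sigma_{t-1}/t)$. The remaining inputs $E^t_{a\to i}$ depend only on $S_a^t$, $g_a$ and the inputs just bounded, so they obey the same bound. Thus $\sigma_t=O(Z_t+\sigma_{t-1}/t)$. Since $Z_t$ is nondecreasing, induction gives $\sigma_t=O(Z_t)$. ∎

Define the nonnegative quantity
$$\Gamma_k=2\sum_{t\in B_k}G(\theta^{t+3})+\tfrac12\sum_{t\in B_k}\sum_p\big(\theta^t_p-\theta^{t-1}_{\tilde p}\big)^2 .$$

**Lemma 4.3.** *The sequence $Z_t$ is bounded, and $\sum_k\Gamma_k/k<\infty$.*

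*Proof.* Put $\Psi_k=1+\max_{1\le l\le k}\Phi_l/l$ and $Z=Z_{6k+9}$. By Lemma 4.1, the minimizers at the leading times of block $l\le k$ are $O(\sqrt{\Psi_k})$. By Lemma 4.2, each minimizer at a time in $(6l,6l+9]$ is within $O(Z/l)$ of one of them. This error is at most $Z/2$ once $l$ exceeds a constant, and the earlier times contribute $O(1)$. Hence $Z^2=O(\Psi_k)$.

By (3.3) and Lemma 4.2, both $|\chi^{t'}_{ai}-\theta_i^{t+3}|$ and $|\theta^{t'+2}_a-\xi^t_{ai}|$ are $O(Z/k)$. Therefore $X_k=O(\Psi_k/k)$.

Next consider a term of $W_k$. Let $\bar\theta$ minimize $C^{t-1}_{\tilde p\to p}$. By (4.1),
$$E^t_{\tilde p\to p}(z^*_p)-E^t_{\tilde p\to p}(\theta_p^{t+\pi_p})\le\tfrac12(z^*_p-\bar\theta)^2-\tfrac14(\theta_p^{t+\pi_p}-\bar\theta)^2 .$$
Let $\tau\in B_k$ be the leading time of $\tilde p$ congruent to $t-1$ modulo $\pi_p$. By Lemmas 4.1 and 4.2, for large $k$ the right side is at most
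$$\frac{D^\tau_{\tilde p}}{12k/\pi_p-O(\log k)}-\tfrac14\big(\theta^t_p-\theta_{\tilde p}^{t-1}\big)^2+O(\Psi_k/k).$$

Each leading time $\tau$ arises for $6/\pi_p$ values of $t\in B_k$. So Lemma 3.3 gives
$$\Phi_{k+1}\le\Big(1+\frac1k+O\Big(\frac{\log k}{k^2}\Big)\Big)\Phi_k-\Gamma_k+O(\Psi_k/k).$$
Dividing by $k+1$, we get
$$\frac{\Phi_{k+1}}{k+1}\le\frac{\Phi_k}k-\frac{\Gamma_k}{k+1}+O\Big(\frac{\log k}{k^2}\Big)\Psi_k .$$
The last coefficient is summable, so $\Psi_k$ and $Z_t$ are bounded. Summing the same inequality proves the second claim. ∎

*Proof of Theorem 4.1.* By Lemmas 4.2 and 4.3,
$$\theta^{t+\pi_p}_p-\theta^t_p=O(1/t),\qquad \hat x^t-\theta^t=O(1/t). \tag{4.2}$$
Since $G$ is affine on its domain, it follows that $|\Gamma_{k+1}-\Gamma_k|=O(1/k)$. If $\Gamma_k\ge2\eta$ for a large $k$, then $\Gamma_l\geq\eta$ for $k\le l\le(1+\Omega(\eta))k$. Such a stretch adds a fixed positive amount to $\sum_l\Gamma_l/l$. Hence $\Gamma_k\to0$, that is,
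$$G(\theta^t)\to0,\qquad \theta^t_p-\theta^{t-1}_{\tilde p}\to0\quad\text{for every hub }p. \tag{4.3}$$
Applying (4.3) twice gives $\theta^t-\theta^{t-2}\to0$. With (4.2), this gives $\theta^t-\theta^{t-1}\to0$.

It remains to prove that $A\theta^t-b\to0$. By (4.1) and (4.3), the twin input of any hub $p$ has derivative $o(1)$ at $\theta^t_p$. So (3.1) and Lemma 4.2 give
$$(T^t_a)'(\theta^t_a)=(b-A\theta^t)_a+o(1),\qquad (T^t_{\tilde a})'(\theta^t_{\tilde a})=o(1).$$
The store of an equation $p$ is $\Omega(t)$-strongly convex and has an $O(t)$-Lipschitz derivative. Therefore
$$\theta_p^{t+2}-\theta^t_p=-\lambda_p^t\,(T^t_p)'(\theta^t_p)/t,$$
where $\lambda_p^t$ lies between two positive constants. For $\delta_t=\theta^t_a-\theta_{\tilde a}^{t-1}$ we obtain
$$\delta_{t+2}-\delta_t=\big(\lambda_a^t(A\theta^t-b)_a+o(1)\big)/t .$$

Suppose that $(A\theta^t-b)_a\ge2\eta>0$ for arbitrarily large $t$. By (4.2) and $\theta^t-\theta^{t-1}\to0$, this quantity stays above $\eta$ from time $t$ to time $(1+\Omega(\eta))t$. Over that interval $\delta$ increases by a fixed positive amount, which contradicts (4.3). Negative values are excluded in the same way.

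So every limit point $x$ of $\hat x^t$ obeys the bounds, $Ax=b$ and $G(x)=0$. It is therefore optimal. ∎

## 5 A Linear Formulation with a Rate of Convergence

We now remove the quadratic costs and the special initial messages. Assume $u_i=1$ and $|c_i|\le1$; any LP with finite bounds can be scaled to this form. Let $d\ge1$ be an integer that bounds the $\ell_1$ norm of every row and every column of $A$.

### 5.1 The Formulation

Choose $Y,\mu,\rho$ so that $Y$, $1/\mu$ and $1/\rho$ are positive integers, and put $\kappa=144d^2/\mu$. Let $q$ be the piecewise linear interpolation of $z^2/2$ on $\rho\mathbb Z$. Define

$$f_i(z)=c_iz+\mu q(z)\ \text{ on }[0,1],\qquad H(z)=\max_{|y|\le Y}\{yz-\kappa q(y)\},$$

with $f_i=\infty$ outside $[0,1]$. The linear program $\overline{\mathcal{LP}}$ is built in three steps.

1. Take free variables $x_i$ and the equations $Ax=b$, and loop all of them. We call this part the *core*.
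2. For each $i$, add the equation $x_i=\rho\sum_{l=1}^{1/\rho}z_{il}$. Here $z_{il}\in[0,1]$ has unit cost $\rho\,(c_i+\mu\rho(l-\frac12))$.
3. For each of the two loop variables $s$ of each row, add the equation $s=\sum_{l=0}^{Y/\rho}(h_l^+-h^-_l)$, in new variables $h_l^\pm\ge0$ of unit cost $l\rho$. The upper bound on $h_l^\pm$ is $\kappa\rho/2$ for $l=0$, is $\kappa\rho$ for $0<l<Y/\rho$, and is infinite for $l=Y/\rho$. Set each of the two unbounded variables equal to a further nonnegative variable of unit cost $-Y$.

The feasible vectors $x$ are those of $\mathcal{LP}$. Minimizing over the other variables leaves the cost $f(x)$, which is within $\mu n/2$ of $c^Tx$.

Let $x^*$ be the unique minimizer over $[0,1]^n$ of
$$F(x)=c^Tx+\tfrac\mu2\|x\|_2^2+Y\|Ax-b\|_1 .$$

**Theorem 5.1.** *Run Algorithm 1 on $\overline{\mathcal{LP}}$ from zero initial messages. There is an absolute constant $K$ such that, for all $t\ge8$ and every choice of the estimates,*
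$$\|\hat x^t-x^*\|_2^2\le K\,\frac{(m+n)d^2Y^2\log t}{\mu^2t}+K\,\frac{ndY\rho}\mu+\|Ax^*-b\|_2^2 .$$

We need two lemmas. The *reduced program* is the core with cost $f_i$ on $x_i$. Its initial messages are $H$ into the loop variables $s,s'$ of every row, and zero elsewhere.

**Lemma 5.1.** *For $t\geq1$, the messages within the core and the beliefs of the $x_i$ at time $t+1$ in $\overline{\mathcal{LP}}$ equal those at time $t$ in the reduced program.*

*Proof.* Steps 2 and 3 attach trees to the core. What a tree sends to the core does not depend on what it receives.

The tree of step 2 sends $f_i$ at every time $t\ge1$. The tree of step 3 sends $H$ at time 1, since its variables list the slopes and lengths of the pieces of $H$. From time 2 on, the costs $-Y$ have arrived, the two unbounded variables have zero net cost, and the tree sends zero.

All messages within the core are zero at time 1. The claim follows by induction. ∎

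**Lemma 5.2.** *On a closed bounded interval, let $S$ be the sum of $\beta q$ and a continuous convex function, where $\beta>0$.*

*(a) If $\zeta_1,\zeta_2$ minimize $S+E_1$ and $S+E_2$, where $E_l$ is convex and $\Lambda_l$-Lipschitz, then $|\zeta_1-\zeta_2|\le\rho+(\Lambda_1+\Lambda_2)/\beta$.*

*(b) If $\theta$ minimizes $S$, then $S(z)-S(\theta)\ge\frac\beta2(|z-\theta|-\rho)_+^2$.*

*Proof.* The one-sided derivatives of $q$ at $z$ are within $\rho/2$ of $z$. So for $\zeta_1<\zeta_2$,
$$S'_-(\zeta_2)-S'_+(\zeta_1)\ge\beta(\zeta_2-\zeta_1-\rho).$$
In (a), optimality bounds the left side by $\Lambda_1+\Lambda_2$. Part (b) follows by integrating from $\theta$. ∎

*Proof of Theorem 5.1.* By Lemma 5.1 we may work in the reduced program. Its costs and initial messages are bounded below and $H$ is finite, so Lemma 3.2 applies. There are only main inputs, so $W_k=0$. The stores of the variables start at zero. The stores of the equations start at $2\kappa q$ on $[-Y,Y]$ and are infinite elsewhere.

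Choose $y^*$ so that $(x^*,y^*)$ is a saddle point of
$$c^Tx+\tfrac\mu2\|x\|_2^2+y^T(Ax-b)$$
on $[0,1]^n\times[-Y,Y]^m$. Then (3.2) holds. Since $0\le q(z)-z^2/2\le\rho^2/8$, we have
$$G(x)\ge\tfrac\mu2\|x-x^*\|_2^2-n\mu\rho^2/8. \tag{5.1}$$

Fix a block $k\ge0$ and put
$$r=Ax^*-b,\qquad e_i=\max_{t\in B_k}|\theta^{t+3}_i-x^*_i|,\qquad \omega_k=\rho+\frac{14dY}{\mu(k+1)}.$$

*Variables move slowly.* Let $t,\tau\in B_k$ with $\tau-1\equiv t\pmod3$, and let $|y|\le Y$. We claim that every maximizer $z$ in the formula (3.1) for $E^\tau_{i\to a}(y)$ satisfies
$$|z-\theta_i^{t+3}|\le\omega_k. \tag{5.2}$$
This is trivial for $k=0$, since $\omega_0\ge1$.

For $k\ge1$, note that $E_{a\to i}$ is always $|A_{ai}|Y$-Lipschitz. Thus $T_i$ is always $\Lambda$-Lipschitz on $[0,1]$, where $\Lambda=3dY$. Let $t_0\in\{6k,6k+1,6k+2\}$ be congruent to $t$ modulo 3. The store $S_i^{t_0}$ contains $4k$ copies of $f_i$. The points $z$ and $\theta_i^{t+3}$ minimize this store plus convex functions with Lipschitz constants $3\Lambda$ and $6\Lambda$. Lemma 5.2(a) with $\beta=4\mu k$ proves (5.2).

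*Equations move slowly.* Put
$$R_a=|r_a|+\sum_i|A_{ai}|(e_i+\omega_k).$$
For $\tau\in B_k$ write
$$T^\tau_a(y)=-r_ay+\sum_i\big(E^\tau_{i\to a}(y)+A_{ai}x^*_iy\big).$$
By (5.2), the $i$th summand is $|A_{ai}|(e_i+\omega_k)$-Lipschitz on $[-Y,Y]$. So $T_a^\tau$ is $R_a$-Lipschitz, and it remains so when one summand is deleted. Observe that $\xi^t_{ai}$ minimizes $S^t_a+T^t_a$ with the $i$th summand deleted.

Let $t_1\in\{6k+1,6k+2\}$ have the parity of $t$ and $t'$. Then $\xi^t_{ai}$ and $\theta_a^{t'+2}$ minimize $S^{t_1}_a$ plus convex functions with Lipschitz constants $5R_a$ and $6R_a$. Lemma 5.2(a) with $\beta=2\kappa$ gives
$$|\theta_a^{t'+2}-\xi^t_{ai}|\le\rho+6R_a/\kappa. \tag{5.3}$$

*The potential.* The matrix $(|A_{ai}|)$ has operator norm at most $d$, and its entries sum to at most $dn$. As $e_i\le 1$,
$$\sum_{a,i}|A_{ai}|R_ae_i\le d\|r\|_2\|e\|_2+d^2\|e\|_2^2+d^2n\omega_k\le2d^2\|e\|_2^2+\tfrac14\|r\|_2^2+d^2n\omega_k.$$
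Using (5.2), (5.3) and $36/\kappa=\mu/(4d^2)$, we obtain
$$X_k\le12dnY\omega_k+6dn\rho+\tfrac\mu2\|e\|_2^2+\tfrac\mu{16}\|r\|_2^2+\tfrac\mu4n\omega_k.$$
By (5.1),
$$\sum_{t\in B_k}G(\theta^{t+3})\ge\tfrac\mu2\|e\|_2^2-\tfrac34n\mu\rho^2.$$
The terms in $\|e\|_2^2$ cancel in Lemma 3.3, which leaves
$$\Phi_{k+1}-\Phi_k\le38dnY\omega_k+\tfrac\mu8\|r\|_2^2 .$$
Also $\Phi_0\le3n+2m\kappa Y^2$. Hence, for $k\ge1$,
$$\Phi_k\le O\big((m+n)d^2Y^2(1+\log k)/\mu\big)+38dnY\rho k+\tfrac{\mu k}8\|r\|_2^2, \tag{5.4}$$
with an absolute implied constant.

*The estimates.* Let $t\in B_k$ with $k\ge1$. Let $\tau\in B_k$ be the leading time congruent to $t$ modulo 3. Lemma 5.2 gives $|\hat x_i^t-\theta^\tau_i|\le\omega_k$ and
$$\sum_i(|\theta_i^\tau-x^*_i|-\rho)_+^2\le\Phi_k/(2\mu k).$$
Since $|\hat x^t_i-x^*_i|\le(|\theta_i^\tau-x_i^*|-\rho)_++\min\{1,2\omega_k\}$, we get
$$\|\hat x^t-x^*\|_2^2\le\Phi_k/(\mu k)+4n\omega_k.$$
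Together with (5.4), this proves the theorem. ∎

### 5.2 Exact Solutions

**Corollary 5.1.** *Let $\mathcal{LP}$ be feasible, with all $u_i=1$. Suppose that $A$ is integral with all subdeterminants at most $\Delta$ in absolute value. Suppose that $c\in[-1,1]^n$ and $c_{\max}c$ is integral. Here $\Delta$ and $c_{\max}$ are positive integers. Let $x^\circ$ be the optimal solution of least Euclidean norm, and take $Y=2n\Delta$ and $\mu=1/(n\Delta c_{\max})$.*

*For every $\epsilon\in(0,1/4]$ there are integers $1/\rho\geq4$ and $N$, polynomial in $m,n,\Delta,c_{\max},1/\epsilon$, such that the following hold at all times $t\ge N$.*

*(a) $\|\hat x^t-x^\circ\|_2\le\epsilon$.*

*(b) If $x^\circ\in\{0,1\}^n$, then for $l=\lceil1/(2\rho)\rceil$ the belief of $z_{il}$ has the unique minimizer $x_i^\circ$.*

*Proof.* We first show that $x^*=x^\circ$. Let $x\in[0,1]^n$, and let $x'$ be an optimal solution nearest to $x$ in $\ell_1$. The vector $(x-x',Ax-b)$ lies in the kernel of $[A,-I]$. It is therefore a positive combination of integral kernel vectors $(\gamma,\nu)$ of minimal support that conform to its signs. By Cramer's rule, their entries can be taken to be at most $\Delta$ in absolute value.

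If $\nu=0$, then moving from $x'$ along $\gamma$ preserves feasibility and approaches $x$. So $c^T\gamma>0$, and hence $c^T\gamma\ge1/c_{\max}\ge\mu\|\gamma\|_1$. If $\nu\ne0$, then $c^T\gamma+Y\|\nu\|_1\ge n\Delta\ge\mu\|\gamma\|_1$. Summing gives
$$c^Tx+Y\|Ax-b\|_1\ge c^Tx'+\mu\|x-x'\|_1 .$$
On the cube, $\frac12\|\cdot\|_2^2$ is 1-Lipschitz in $\ell_1$. Thus $F(x)\ge F(x')$. So $x^*$ is optimal for $\mathcal{LP}$, and it must be $x^\circ$. Theorem 5.1 now gives (a).

For (b), consider the tree of step 2. A minimizer of the belief of $z_{il}$ at time $t$ is the $l$th coordinate of a cheapest decomposition of some estimate $\hat x_i^{t-1}$. The costs of $z_{i1},z_{i2},\dots$ strictly increase, so that decomposition fills them in order. Its $l$th coordinate is 0 if $\hat x_i^{t-1}\le1/4$, and it is 1 if $\hat x_i^{t-1}\ge3/4$. Increase $N$ by one and apply (a). ∎

## 6 Running Time of BP

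**Lemma 6.1.** *Suppose that $A$ has entries in $\{0,\pm1\}$, $b$ is integral and $c$ is rational. Then $\hat x^t$ for $\overline{\mathcal{LP}}$ can be computed in time polynomial in $t,d,Y,1/\mu,1/\rho$ and the input length.*

*Proof.* By Lemma 5.1 it suffices to run the reduced program. Represent each message, up to an additive constant, by its breakpoints and slopes. A sum is computed by merging breakpoints, and an infimal convolution by merging slopes.

The breakpoints of $f_i$ and $H$ lie in $\rho\mathbb Z$, because $\kappa$ is an even integer. Sums, infimal convolutions, reflections and integer shifts preserve this property. So the messages leaving $x_i$, which have domain $[0,1]$, have at most $1/\rho$ pieces. The loop of a variable only copies messages.

The number of pieces is subadditive under infimal convolution. Hence the messages leaving an equation $a$, including those on its loop, have $O((Y+td)/\rho)$ pieces.

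All slopes are integer combinations of $\rho$, $\mu\rho/2$ and the $c_i$, and have magnitude $O(tdY)$. All breakpoints have magnitude $O(\kappa Y+t(d+\|b\|_\infty))$. So all numbers have polynomial length. ∎

## 7 Polynomial-Time Algorithms Using BP

### 7.1 An Approximation Scheme

**Theorem 7.1.** *Let $\mathcal{LP}$ be rational and feasible, with all $u_i=1$ and all entries of $A$ and $c$ in $[-1,1]$. Let $\mathrm{OPT}$ be its value, and let $0<\epsilon<1$. One run of Algorithm 1 from zero messages, on an explicit linear program, yields $\hat x\in[0,1]^n$ with*
$$\|A\hat x-b\|_\infty\le\epsilon,\qquad c^T\hat x\le\mathrm{OPT}+\epsilon.$$
*The procedure is deterministic, and its running time is polynomial in the input length and $1/\epsilon$.*

*Proof.* Let $R=\lceil3n/\epsilon\rceil$. Round $RA$ and $Rb$ to the nearest integers, obtaining $A'$ and $b'$. Give each $x_i$ a set of $R$ copies of zero cost, each tied to $x_i$ by an equation. In row $a$ of $A'x=b'$, replace $A'_{ai}x_i$ by a signed sum of $|A'_{ai}|$ distinct copies. Add to this row $n$ slack variables with coefficient $1$ and $n$ with coefficient $-1$, all of zero cost. All variables lie in $[0,1]$.

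The new system has coefficients in $\{0,\pm1\}$. Every feasible $x$ extends to a solution of it, because the rounding error in a row is at most $(n+1)/2$. Conversely, a point whose total violation of the new system is at most 1 satisfies
$$R\|Ax-b\|_\infty\le n+1+(n+1)/2\le3n .$$

Let $M$ be the number of rows plus the number of columns of the new system. Apply Section 5 to it with $d=M$, $1/\mu=\lceil M/\epsilon\rceil$ and $Y=\lceil8M^3/\epsilon\rceil$. Comparing $F(x^*)$ with the value of $F$ at the extension of an optimum of $\mathcal{LP}$ gives $c^Tx^*\le\mathrm{OPT}+\epsilon/2$. It also shows that the total violation at $x^*$ is at most $2M/Y\le\epsilon/(4M^2)$.

By Theorem 5.1, polynomial values of $1/\rho$ and $t$ give $\|\hat x^t-x^*\|_2\le\epsilon/(2M^2)$. Then $\|\hat x^t-x^*\|_1\le\epsilon/(2M)$. So $\hat x^t$ has cost at most $\mathrm{OPT}+\epsilon$ and total violation at most $\epsilon$. Lemma 6.1 bounds the running time. ∎

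### 7.2 An Exact Algorithm by Decimation

By duality and the standard bounds on the size of vertices, rational linear programming reduces in polynomial time to the following task [20]. Given integral $A$ and $b$, find a point of
$$P=\{x\in[0,1]^n:Ax=b\},$$
or report that $P$ is empty. Let $\Delta\ge2$ be an integer of polynomial length that bounds the subdeterminants of $A$.

**Algorithm 2** DECIMATE($A,b$)

1. Give every variable the interval $[0,1]$.
2. Fix each variable whose interval is shorter than $1/\Delta^2$ at the unique fraction in that interval with denominator at most $\Delta$. If all variables are fixed, return them.
3. Rescale the remaining intervals to $[0,1]$. Write the equations as $\Pi z=z_0$, where $\Pi$ is an orthogonal projection and $\Pi z_0=z_0$.
4. For each remaining $i$, apply Theorem 7.1 with $\epsilon=1/(6n)$ to the objectives $z_i$ and $-z_i$. Call the results $z^{i,-}$ and $z^{i,+}$.
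5. If some $z^{i,-}_i>1/2$, delete the lowest third of the interval of $x_i$ and go to step 2. If some $z_i^{i,+}<1/2$, delete the highest third and go to step 2.
6. Let $\bar z$ be the average of the vectors from step 4. Return $\bar z-(\Pi\bar z-z_0)$, in the original coordinates.

**Theorem 7.2.** *If $P\ne\emptyset$, Algorithm 2 returns a point of $P$ in deterministic polynomial time. Consequently, BP with decimation and Gaussian elimination solves every rational LP exactly in polynomial time.*

*Proof.* The entries of $\Pi$ are rational and lie in $[-1,1]$, so Theorem 7.1 applies. If $z^{i,-}_i>1/2$, then every feasible $z$ has $z_i>1/2-\epsilon\ge1/3$. The other case is symmetric. So step 5 removes no point of $P$.

The coordinates of the vertices of $P$ have denominators at most $\Delta$, and two distinct such fractions differ by at least $1/\Delta^2$. So step 2 removes no point of $P$ either.

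At step 6, every coordinate of $\bar z$ lies in $[\frac1{4n},1-\frac1{4n}]$, and $\|\Pi\bar z-z_0\|_\infty\le\frac1{6n}$. The returned point therefore lies in the cube. It satisfies the equations because $\Pi^2=\Pi$.

Each interval shrinks $O(\log\Delta)$ times. So there are $O(n\log\Delta)$ rounds, and all endpoints have polynomial length. Step 2 uses continued fractions and step 3 uses Gaussian elimination.

These time bounds hold even if $P$ is empty. In that case either some step cannot be carried out or the returned point fails a direct check, and we report infeasibility. ∎

## 8 Discussions

Each variable occurring in at most two constraints is the common feature of the earlier proofs for matchings and flows. Our results show that BP does not need it. After a local rewriting, the same update rule handles any constraint matrix, fractional optima and multiple optima. Short cycles are usually regarded as harmful to BP, but here they supply the memory that makes it converge.

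The results concern the reformulated programs under the synchronous schedule. For network flow they do not replace the theorem of [6], which needs no reformulation. Our running times are also far above those of specialized LP algorithms. Theorem 4.1 comes with no rate, and its messages may have many pieces, while Theorem 5.1 pays for its rate with gadgets of pseudo-polynomial size. We do not know whether purely linear gadgets of constant size suffice, or whether some reformulation works under arbitrary asynchronous schedules.
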